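\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{observation}{Observation}[section]
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\profit}{\operatorname{profit}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tab}{\hspace*{.25in}}

\begin{document}

\title{More Profit for Less Speedup in the Traveling Repairman Problem with Constrained Time Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Improved bicriteria approximations are given for the unrooted traveling repairman problem on undirected graphs, when window lengths lie between 1 and a constant $D$. The repairman travels $s$ times as fast as the optimal run used for comparison. For fixed $s>1$, $D$, and $\epsilon>0$, the algorithms are deterministic and take polynomial time. On a tree, the ratio is $4/(s+1)+\epsilon$ for $s\le2$ and $1+\epsilon$ for every $s>2$. On a general graph, it is $4/s+\epsilon$ for $s\le2$, $8/(s+2)+\epsilon$ for $2\le s\le4$, and $4/(4-e^{2-s/2})+\epsilon$ for $s\ge4$. The previous bounds for $D=2$, due to Frederickson and Wittman, need speedup 6 to reach ratio 1 on a tree and ratio $2+\epsilon$ on a general graph.
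\end{abstract}

\section{Introduction}

This paper studies how much profit extra speed can buy in the unrooted traveling repairman problem with time windows. We are given a connected undirected graph with edge lengths and a set of \emph{service requests}. Request $v$ has a node, a time window $[r_v,d_v]$, and a profit $\pi_v\ge0$. A \emph{service run} may start and stop anywhere, at any time, and may wait. It services $v$, earning $\pi_v$ once, if it is at the node of $v$ at some time in the window. Let $\OPT$ be the largest profit of a run at unit speed. An algorithm has ratio $\beta$ at \emph{speedup} $s$ if it finds a run of speed at most $s$ and profit at least $\OPT/\beta$. This is resource augmentation in the sense of Kalyanasundaram and Pruhs \cite{KP}.

Frederickson and Wittman gave constant ratios for windows of equal or similar lengths \cite{FWbase}. They then analyzed speedup, first for unit windows \cite{FWunit} and afterwards for lengths between 1 and 2 \cite{FW}. Their algorithms \emph{trim} the windows until any two are identical or disjoint, and solve the trimmed instance within a factor $\gamma$. Here $\gamma=1$ on a tree and $\gamma=2+\epsilon$ on a general graph \cite{CKP}. The main theorem of \cite{FW} gives ratio $219\gamma/(26s+26)$ for $1\le s\le2$, followed by seven further pieces that descend to $\gamma$ at $s=6$. We know of no later improvement to this trade-off.

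We prove the ratios in Table~\ref{table:ratios}. They hold for every fixed $s>1$ and for window lengths between 1 and any constant $D$, which affects only the running time. On a general graph they improve on \cite{FW} for all $1<s\le6$. Speedup 2 now gives the ratio that required speedup 6, and the ratio tends to 1 as $s$ grows. On a tree they improve on \cite{FW} for all $1<s<6$, and every speedup above 2 gives an approximation scheme. They also improve on the unit-window ratios of \cite{FWunit}, which are $6\gamma/(s+1)$ for $1<s\le2$ and $4\gamma/s$ for $2\le s<4$. We do not treat $s=1$, and the exponents of our running times are much larger than those in \cite{FW}.

\begin{table}[!hbt]
\centering
\begin{tabular}{lcc}
\toprule
Speedup & Tree & General graph\\
\midrule
$1<s\le2$ & $4/(s+1)$ & $4/s$\\
$2<s\le4$ & $1$ & $8/(s+2)$\\
$s>4$ & $1$ & $4/(4-e^{2-s/2})$\\
\bottomrule
\end{tabular}

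\bigskip
\begin{tabular}{lcccccc}
\toprule
Speedup & 1.5 & 2 & 3 & 4 & 5 & 6\\
\midrule
Tree, \cite{FW} & 3.37 & 2.81 & 1.83 & 1.50 & 1.22 & 1\\
Tree, this paper & 1.60 & 1.33 & 1 & 1 & 1 & 1\\
General graph, \cite{FW} & 6.74 & 5.62 & 3.65 & 3.00 & 2.44 & 2.00\\
General graph, this paper & 2.67 & 2.00 & 1.60 & 1.33 & 1.18 & 1.10\\
\bottomrule
\end{tabular}
\caption{Above, our ratios for window lengths in $[1,D]$ with $D$ fixed. Below, a comparison for $D=2$. An additive $\epsilon$ is omitted throughout; the tree bounds of \cite{FW} do not need one.}
\label{table:ratios}
\end{table}

The difficult requests are those that an optimal run services very near an end of their windows. Such a request tolerates a shift in time in only one direction. We develop two techniques for them. The first, for trees, covers the optimal run with zones in which almost every edge used is traversed at least twice. At speed slightly above 2, a zone can be rearranged so that each node is visited both before and after its original time, and only a constant number of times in all. Dynamic programming then applies with no trimming. This matters, since trimming can leave only a fraction $(s+1)/4$ of the profit (Appendix~\ref{app}). The second technique, for general graphs, lets a linear program distribute each request over its window. At a suitable scale, each end of a window occupies a single period, which limits the loss in rounding. Doubling a tree into a walk saves the distance between the endpoints, and this saving pays for the backward travel needed to make a second pass.

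We use several earlier ideas. Averaging over an ensemble of runs that move back and forth along an optimal run, each paired with its reverse, is due to Frederickson and Wittman \cite{FWunit,FW}. Bansal et al.~\cite{Bansal} separate requests by their margin from a window end. Chekuri and Kumar \cite{CK} treat a constant number of distinct windows as a coverage problem. Rounding routing programs by arborescence packing follows Post and Swamy \cite{PS} and Friggstad and Swamy \cite{FS}. We also use shifting \cite{HM} and dynamic programming over routes with few crossings \cite{Arora}. Zhao and Xiao \cite{ZX} cut long sampled tours into bounded segments as we do, and their reversible stretches of a directed walk resemble our zones.

Most other work on time windows does not consider speedup. For arbitrary windows and prescribed starting points, the $O(\log^2 n)$ ratio of \cite{Bansal} was recently improved to $O(\sqrt{\log n/\log\log n})$ by Zhao and Xiao \cite{ZX}, who also rule out a constant ratio unless P${}={}$NP. For the unrooted problem, ratio $O(\log D)$ is known \cite{CKP,FWbase}. Gao et al.~\cite{Gao} give bicriteria results on a line, in which the windows are relaxed. Our runs obey the original windows.

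\section{Dividing Time into Blocks and the Associated Loss}

All data are rational, and $s>1$ and $D$ are rational constants. Throughout, $\kappa$ is a sufficiently small positive constant with $1/\kappa$ an integer. We regard edges as line segments along which a run moves continuously. Windows are closed. The half-open windows of \cite{FW} reduce to this case: if $Q$ is a common denominator of the data, moving each deadline back by $1/(2Q)$ and closing the window preserves $\OPT$, and rescaling at most doubles $D$.

A \emph{block problem} consists of a set of requests, an integer $H\ge1$, and nodes $p,q$ with $\dist(p,q)\le H$. A \emph{reference run} $R$ has unit speed, is at $p$ at all times $t\le0$, and is at $q$ at all times $t\ge H$. Its profit counts only requests serviced during $[0,H]$. For each of these we fix a service time $t_v\in[0,H]$. We may assume that $R$ consists of finitely many waits at nodes and unit-speed traversals of edges. A \emph{solution} is a run that leaves $p$ at time $-1$ and is at $q$ at time $H+1$.

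\begin{lemma}\label{lem:block}
Suppose that, for every constant $H$, we can find in polynomial time a solution of speed $s$ whose profit is at least $\rho$ times that of every reference run. Then for the repairman problem we can find in polynomial time a run of speed $s$ and profit at least $(1-2\kappa)\rho\,\OPT$.
\end{lemma}

\begin{proof}
Fix an integer $g\ge\max\{D,4s/(s-1)\}$. For each residue modulo $1/\kappa$, do the following. Call $[ig,(i+1)g)$ a \emph{gap} if $i$ has that residue, and discard the requests whose windows meet a gap. Each remaining window lies in one \emph{block} between consecutive gaps. For each block containing a window, solve the block problem on its requests for all nodes $p,q$ and all integers $a<b$ in the closure of the block with $\dist(p,q)\le b-a$. Here $[a,b]$ takes the place of $[0,H]$. Select at most one solution per block, so that consecutive selections can be joined at speed $s$ and the total profit is largest. This is a longest path problem in an acyclic graph.

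A request is discarded for at most two residues. For some residue, therefore, an optimal run keeps profit at least $(1-2\kappa)\OPT$. Suppose its first and last services of remaining requests in a block are at $p$ at time $t$ and at $q$ at time $t'$. This portion, extended by waiting, is a reference run for $a=\lfloor t\rfloor$ and $b=\lfloor t'\rfloor+1$. The corresponding solution takes place within $[t-2,t'+2]$. If two consecutive portions are separated by time $x$, then $x\ge g$. Joining their solutions requires distance at most $x$, and the time available is at least $x-4\ge x/s$. These solutions thus form a valid selection.
\end{proof}

\section{An Ensemble of Sweeping Runs}\label{sec:sweep}

Divide time into half-open \emph{periods} of length $\delta$. Let $N$ be a multiple of $1/\kappa^2$ with $N\delta\le1/2$, and let $\theta\in[0,1]$ be a multiple of $\kappa$. Suppose that the start of each period $j$ is assigned a point $p_j$, its \emph{checkpoint}. We require $p_j=p$ if that time is at most 0, and $p_j=q$ if it is at least $H$. Suppose also that we have two walks $A_j$ and $B_j$ from $p_j$ to $p_{j+1}$.

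A member of the ensemble is given by a \emph{phase} and a \emph{mode}. The phase is one of the $N$ ways to group consecutive periods into \emph{rounds} of $N$ periods. The mode is either \emph{early}, with $(a,b)=(N,N-\theta N)$, or \emph{late}, with $(a,b)=(\theta N,0)$. Number the periods of a round $0,\dots,N-1$. At speed $u$, the route for the round is as follows.
\begin{enumerate}
\item Follow $A_0,\dots,A_{a-1}$ at full speed, beginning when the round begins.
\item Move from $p_a$ to $p_b$ by a shortest path, and wait.
\item Follow $B_b,\dots,B_{N-1}$ at full speed, finishing when the round ends.
\end{enumerate}
Only rounds that meet $[0,H]$ are performed. They lie within $[-1,H+1]$, and the repairman waits at $p$ before them and at $q$ after them. A period is \emph{central} if it is not among the first $\kappa N$ or last $\kappa N$ periods of its round.

\begin{observation}\label{obs}
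Fix a period $j$. In early mode, $A_j$ is always used and $B_j$ is used in a fraction $\theta$ of the phases. In late mode the roles are exchanged. The period is central in a fraction $1-2\kappa$ of the phases.
\end{observation}

Call a round \emph{regular} if it meets two conditions.
\begin{itemize}
\item[(R1)] Its route has length at most $uN\delta$, and so can be performed.
\item[(R2)] For every $k$, any $k$ consecutive walks $A_j$ of the round have total length at most $((1-2\kappa)k+\kappa^2N)u\delta$, and the same holds for the walks $B_j$.
\end{itemize}

\begin{lemma}\label{lem:timing}
Let $j$ be a central period of a regular round. If $A_j$ is used, it is finished by the start of period $j$. If $B_j$ is used, it begins no earlier than the end of period $j$.
\end{lemma}

\begin{proof}
Measure time from the start of the round. Since $j\ge\kappa N$ and $\kappa^2N\ge1$, walk $A_j$ is finished by time
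$((1-2\kappa)(j+1)+\kappa^2N)\delta\le(j+1-\kappa^2N)\delta\le j\delta$.
Reversing time gives the claim for $B_j$.
\end{proof}

\section{Algorithm for a Tree}\label{sec:dp}

We first arrange that edge lengths are positive and degrees are at most 3. Contract the edges of length zero. Replace each node of larger degree by a path of new edges, keeping its requests at one node of that path. Give the new edges positive lengths whose sum is at most $\kappa$ times the shortest old length. Finally, divide all lengths by $1+\kappa$. Distances between requests do not grow, and they shrink by a factor of at most $1+\kappa$. Thus $\OPT$ does not decrease, and speed $s'=s/(1+\kappa)$ in the new tree can be matched by speed $s$ in the old one.

A \emph{stay} at a node is a maximal time interval, possibly a single instant, that a run spends there. A run is \emph{$k$-light} if it has at most $k$ stays at each node.

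\begin{lemma}\label{lem:dp}
Fix constants $k$ and $u<s'$. For a block problem on such a tree, we can find in polynomial time a solution of speed $s'$ whose profit is at least that of every $k$-light solution of speed $u$.
\end{lemma}

\begin{proof}
Let $n$ be the number of nodes. Call $-1$, $H+1$, and all window endpoints between them \emph{critical}. Form a grid by dividing each interval between consecutive critical times into $m=\lceil(2kn+1)/(1-u/s')\rceil$ equal parts.

Consider a $k$-light solution of speed $u$, and an interval of length $L$ between consecutive critical times. The endpoints of stays cut it into at most $2kn+1$ pieces. Multiply the length of each piece by $u/s'$ and round up to a multiple of $L/m$. The new lengths sum to at most $L$, and we add the remainder to the last one. This moves all endpoints of stays to the grid, preserves order, and fixes the critical times. Hence a stay that met a window still meets it. Each time difference keeps at least a fraction $u/s'$ of its length, so speed $s'$ suffices. Merge consecutive stays at the same node by waiting. Each edge is now crossed at most $2k$ times, with departures and arrivals on the grid.

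It remains to optimize over solutions of this form. A \emph{schedule} for an edge is a list of at most $2k$ crossings. Each crossing has a direction, and grid times of departure and arrival that are feasible at speed $s'$. Add an artificial arrival at $p$ at time $-1$ and an artificial departure from $q$ at time $H+1$. The schedules of the edges at a node are \emph{consistent} if the arrivals $a_i$ and departures $b_i$ there can be ordered as
\[
a_1\le b_1<a_2\le b_2<\dots<a_h\le b_h\qquad(h\ge0).
\]
The node then earns the profit of those of its requests whose windows meet some $[a_i,b_i]$.

If all nodes are consistent, the crossings link the stays into paths and cycles. Crossings take positive time, so there is no cycle. There is only one artificial arrival, so there is only one path, and it is a solution. Each edge has polynomially many schedules, and each node has at most three edges. Root the tree and compute, for each edge and each of its schedules, the best consistent profit below that edge. This finds the optimum in polynomial time.
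\end{proof}

\section{Speedup Performance on a Tree}

We now show that profitable light solutions exist. Let $S$ be a closed connected part of the tree, of total length $|S|$, and let $x,y\in S$. The \emph{tour of $S$ from $x$ to $y$} traverses the $x$--$y$ path once and the rest of $S$ twice, in depth-first order. Its length is $2|S|-\dist(x,y)$, and no walk from $x$ to $y$ that covers $S$ is shorter. It visits each node at most four times. In particular, we can \emph{straighten} a reference run $R$ on an interval $[t,t']$, replacing it by the tour of $R([t,t'])$ from $R(t)$ to $R(t')$. This tour has length at most $t'-t$.

\subsection{Speedup $1<s\le2$}

\begin{lemma}\label{lem:low}
Let $1/(1-2\kappa)\le u\le3$. For every reference run $R$ there is an $O(H/\kappa^2)$-light solution of speed $u$ with profit at least $((u+1)/4-3\kappa)\profit(R)$.
\end{lemma}

\begin{proof}
Use the ensemble with $N=1/\kappa^2$ and $\delta=1/(2N)$. Let $\theta$ be the largest multiple of $\kappa$ with $1+2\theta\le u$. The checkpoints are the positions of $R$, and both $A_j$ and $B_j$ are $R$ straightened on period $j$. A round uses $(1+\theta)N$ walks of length at most $\delta$ and a return of length at most $\theta N\delta$. Every round is therefore regular. Each member consists of $O(HN)$ tours and shortest paths, so it is $O(HN)$-light.

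Let $t_v$ lie in period $j$. The window of $v$ contains $[t_v-1/2,t_v]$ or $[t_v,t_v+1/2]$. Rounds have length $1/2$, so in the first case Lemma~\ref{lem:timing} shows that $v$ is serviced whenever $j$ is central and $A_j$ is used. The second case is the same with $B_j$. By Observation~\ref{obs}, the fraction of members that service $v$ is at least $(1+\theta)/2-2\kappa\ge(u+1)/4-3\kappa$. Some member earns at least the average profit.
\end{proof}

\subsection{Speedup $s>2$}

Sweeping needs speed 3 to visit everything both early and late. To get by with less, we leave $R$ alone on most of the edges that it crosses only once.

\begin{lemma}\label{lem:fold}
For every reference run $R$ there is an $O(H\log(1/\kappa))$-light solution of speed $2+8\kappa$ with profit at least $(1-3\kappa)\profit(R)$.
\end{lemma}

\begin{proof}
Cut time into segments of length 1, at an offset that is a multiple of $\kappa$. Abandon every request with $t_v$ within $\kappa$ of a cut. A request is abandoned for at most three of the $1/\kappa$ offsets, so we may choose an offset that loses at most $3\kappa\profit(R)$. We modify $R$ separately on each of the $O(H)$ segments that meet $[0,H]$.

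\emph{Zones.} Fix a segment $I$. The \emph{span} of a node visited during $I$ is the closed interval from its first to its last visit in $I$. Pad each span on both sides by $\kappa$ times its length, and clip the result to $I$. The connected components of the union of the padded spans are the \emph{zones}. All visits to a node during $I$ fall in one zone. We keep $R$ unchanged outside the zones and on zones of length zero.

Write a remaining zone as $[0,T]$ by shifting time, and let $U$ be the union of the spans in it. The zone is covered by padding each component of $U$ by $\kappa$ times its length on both sides. Hence $[0,T]\setminus U$ has measure at most $2\kappa T$. We count how often $R$ crosses a point of the tree, ignoring the nodes and the points $R(0)$, $R(T/2)$, and $R(T)$. On a span, $R$ is a closed walk, so a point crossed during a span is crossed at least twice. It follows that
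\begin{equation}\label{eq:once}
\text{the points crossed exactly once during $[0,T]$ have total length at most $2\kappa T$.}
\end{equation}

\emph{Two short tours.} Let $S_1=R([0,T/2])$, $S_2=R([T/2,T])$, and $z=R(T/2)$. Let $w$ be a point of $S_1\cap S_2$ farthest from $z$. We claim that
\begin{equation}\label{eq:tour}
2|S_i|-\dist(z,w)\le T/2+2\kappa T\qquad(i=1,2).
\end{equation}
By symmetry, take $i=2$. The points crossed exactly once during $[T/2,T]$ lie on the path from $z$ to $R(T)$. This path meets $S_1$ in an initial subpath, which lies in $S_1\cap S_2$ and so has length at most $\dist(z,w)$. A point outside $S_1$ that is crossed once during $[T/2,T]$ is counted in \eqref{eq:once}. All other points of $S_2$ are crossed at least twice during $[T/2,T]$. Thus $T/2\ge2|S_2|-\dist(z,w)-2\kappa T$, which is \eqref{eq:tour}.

\emph{The new run.} Cut $[0,T/2]$ into pieces at the times $T/4,T/8,\dots,2^{-J}T$. If the zone begins where $I$ begins, take $J=\lceil\log_2(1/\kappa)\rceil$. Otherwise no padding in the zone was clipped on the left, so each of its spans $[x,y]$ satisfies
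\begin{equation}\label{eq:span}
x\ge\kappa(y-x).
\end{equation}
In particular $x=0$ implies $y=0$. In this case take $J$ so large that $(0,2^{-J}T]$ meets no span. Cut $[T/2,T]$ by the mirror image of this rule. The new run spends time $T/4$ on each of four stages.
\begin{enumerate}
\item For each piece $[x,y]$ of the first half, perform $R$ straightened on $[x,y]$ during $[x/2,y/2]$.
\item Tour $S_2$ from $z$ to $w$.
\item Tour $S_1$ from $w$ to $z$.
\item For each piece $[x,y]$ of the second half, perform $R$ straightened on $[x,y]$ during the interval $[(T+x)/2,(T+y)/2]$.
\end{enumerate}
The stages form a run from $R(0)$ to $R(T)$. Speed 2 suffices for stages 1 and 4. By \eqref{eq:tour}, speed $2+8\kappa$ suffices for stages 2 and 3.

\emph{Profit.} Let $v$ be a request that is not abandoned, and assume by symmetry that $t_v\in[0,T/2]$. If $t_v=0$, the new run services $v$ at that time. Otherwise the choice of $J$ puts $t_v$ in a piece $[x,2x]$, which stage 1 finishes by time $x\le t_v$. Stage 3 visits the node of $v$ again, no earlier than $T/2\ge t_v$. The window of $v$ contains $t_v$ and has length at least $1\ge T$, so it contains $[0,t_v]$ or $[t_v,T]$. One of the two visits therefore services $v$.

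\emph{Lightness.} The new run visits, in each zone, only nodes that $R$ visits in that zone. In stage 1, a node has at most four stays for each piece that meets its span. If the zone begins where $I$ begins, there are $O(\log(1/\kappa))$ pieces in all. Otherwise \eqref{eq:span} shows that the span is either $\{0\}$ or contained in $[x,(1+1/\kappa)x]$ for some $x>0$. Again it meets $O(\log(1/\kappa))$ pieces. Stage 4 is symmetric, and stages 2 and 3 add at most eight stays. Each node thus has $O(\log(1/\kappa))$ stays per segment.
\end{proof}

\section{Algorithm for a General Graph}

On a general graph, the algorithm itself constructs sweeping runs, at speed $u=s$. Let $\sigma$ be the largest multiple of $\kappa$ with
\begin{equation}\label{eq:sigma}
2\sigma(1+\kappa)^2\le(1-2\kappa)s.
\end{equation}
Then $\sigma\to s/2$ as $\kappa\to0$. Since $s>1$, we may assume $\sigma\ge1/2$. Set
\[
(c,\theta)=\begin{cases}(\sigma,\,0)&\sigma\le1,\\(1,\,\sigma-1)&1\le\sigma\le2,\\(\sigma/2,\,1)&\sigma\ge2.\end{cases}
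\]
In all cases $c(1+\theta)=\sigma$. Also, $\theta>0$ implies $c\ge1$, and $\theta<1$ implies $c\le1$. Let $M=4c/\kappa$ and $\alpha=\kappa^2s/((M+2)(1+\kappa))$. Fix a multiple $N$ of $1/\kappa^2$ so large that $\alpha N\ge2$ and $2N^2e^{-\alpha^2N/2}\le\kappa$.

A \emph{frame} for a block problem consists of three choices. The first is a period length $\delta=\delta_i=(\kappa/(2N))^i$ with $1\le i\le1/\kappa$. Given $\delta$, write $\ell=(1+\kappa)\delta$, and subdivide each edge of length at most $H$ into constantly many edges of length at most $\kappa\delta$. The second choice is an offset for the periods, a multiple of $\kappa\delta$ in $[0,\delta)$. The third is a checkpoint node for each period boundary in $[-1,H+1]$, as in Sect.~\ref{sec:sweep}, with $\dist(p_j,p_{j+1})\le\ell$. For constant $H$ there are constantly many periods and polynomially many frames.

A period $j$ is \emph{eligible} for $v$ if it meets $[0,H]$, the node of $v$ is within distance $\ell$ of both $p_j$ and $p_{j+1}$, and the period is of one of three mutually exclusive types:
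\begin{itemize}
\item a \emph{release} period, which contains $r_v$;
\item a \emph{deadline} period, which contains $d_v$;
\item an \emph{inner} period, which lies in $[r_v+N\delta,\,d_v-N\delta]$.
\end{itemize}

For each period $j$, form a digraph with a source located at $p_j$, a sink located at $p_{j+1}$, and a vertex for each request for which $j$ is eligible. Include all arcs that neither enter the source nor leave the sink, with distances as costs. The linear program of the frame has arc variables $x^j\ge0$ and a variable $y_{vj}\ge0$ for each eligible pair. It maximizes $\sum_{v,j}\pi_vy_{vj}$ subject to the following constraints.
\begin{itemize}
\item Each $x^j$ is a unit flow from source to sink, possibly with cycles, of cost at most $\ell$.
\item At least $y_{vj}$ units of $x^j$ enter every vertex set that contains $v$ but not the source.
\item For each $v$, $\sum_jy_{vj}\le1$.
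\end{itemize}
The program can be solved in polynomial time, using minimum cuts for separation.

\begin{lemma}\label{lem:lp}
For every reference run $R$, the program of some frame has value at least $(1-2\kappa)\profit(R)$.
\end{lemma}

\begin{proof}
The \emph{margin} of a request serviced by $R$ is $\min\{t_v-r_v,\,d_v-t_v\}$. The $1/\kappa$ ranges $(\kappa\delta_i,2N\delta_i)$ are disjoint. Choose $i$ so that the requests with margins in its range carry at most $\kappa\profit(R)$, and discard them.

If the margin of $v$ is at least $2N\delta$, then $t_v$ lies in an inner period. If the margin is at most $\kappa\delta$, then at most one of the $1/\kappa$ offsets puts $t_v$ and the nearer window end in different periods. Choose an offset for which the requests so separated carry at most $\kappa\profit(R)$, and discard them as well.

Let $p_j$ be a node nearest to the position of $R$ at the start of period $j$. It is within $\kappa\delta/2$ of that position, since $R$ uses no edge longer than $H$. Consider the path from $p_j$ to $p_{j+1}$ through the remaining requests with $t_v$ in period $j$, in order of service. Its length is at most $\ell$, so $j$ is eligible for each of these requests. These paths give a feasible solution of the stated value.
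\end{proof}

To round the program, we use a theorem of Bang-Jensen, Frank, and Jackson \cite{BFJ}, in the polynomial-time form due to Post and Swamy \cite{PS}. See also \cite[Sect.~2]{FS}.

\begin{proposition}[Arborescence Packing]\label{prop:pack}
Let a digraph with root $o$ have nonnegative rational capacities, such that at each vertex other than $o$ the entering capacity is at least the leaving capacity. Let $\lambda_v$ be the minimum capacity of an $o$--$v$ cut. In polynomial time one can list a probability distribution on out-arborescences rooted at $o$ in which each arc appears with probability at most its capacity, and each $v\ne o$ appears with probability $\min\{1,\lambda_v\}$.
\end{proposition}

\begin{lemma}\label{lem:walk}
Let $\beta=2c(1+\kappa)\ell$. Given a feasible solution of the program and a period $j$, we can list in polynomial time a distribution on walks $W$ from $p_j$ to $p_{j+1}$ such that:
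\begin{itemize}
\item[(a)] the length $|W|$ is always at most $(M+2)\ell$;
\item[(b)] $\E|W|\le\beta$, and $\E|W|\le\beta-\dist(p_j,p_{j+1})$ if $c\ge1$;
\item[(c)] if $j$ is eligible for $v$, then $W$ visits $v$ with probability at least $(1-\kappa)\min\{1,cy_{vj}\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $d=\dist(p_j,p_{j+1})$. If $c\ge1$, apply Proposition~\ref{prop:pack} to the capacities $cx^j$. The random arborescence has expected cost at most $c\ell$, always contains the sink, and contains $v$ with probability at least $\min\{1,cy_{vj}\}$. Doubling its edges off the source--sink path gives a walk of expected length at most $2c\ell-d$.

If $1/2\le c<1$, take with probability $c$ the walk so obtained from the capacities $x^j$, and otherwise go directly to the sink. This visits $v$ with probability at least $cy_{vj}$. The expected length is at most $c(2\ell-d)+(1-c)d\le2c\ell$.

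To obtain (a), group the successive vertices of each walk $W$ by the integer part of their distance along $W$ divided by $M\ell$. There are $k(W)\le1+|W|/(M\ell)$ nonempty groups. Turn each group into a walk by joining its first vertex to $p_j$ and its last vertex to $p_{j+1}$. Every vertex is within $\ell$ of both checkpoints. The new walks therefore satisfy (a), and their total length is at most $|W|+2\ell(k(W)-1)\le(1+2/M)|W|$.

Give each new walk the probability of $W$ divided by $Z=\E\,k(W)$. We have $1\le Z\le1+2c/M\le1+\kappa$, which gives (c). The expected length grows by at most $4c\ell/M=\kappa\ell\le2c\kappa\ell$, which gives (b).
\end{proof}

The algorithm for the block problem is as follows.

\begin{center}
\begin{tabular}{l}
\toprule
\textbf{SWEEP-GRAPH}\\
\midrule
For each frame,\\
\tab Solve its linear program and list the distributions of Lemma~\ref{lem:walk}.\\
\tab For each phase, each mode, and each choice of all $A_j$ and $B_j$ from these lists,\\
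\tab\tab In every regular round, perform the route of Sect.~\ref{sec:sweep} at speed $s$.\\
\tab\tab In every other round, go directly from the first checkpoint to the last.\\
Return the most profitable run constructed.\\
\bottomrule
\end{tabular}
\end{center}

The direct move is feasible because $N\ell\le sN\delta$ by \eqref{eq:sigma}. There are constantly many periods, and each list has polynomial length. Thus SWEEP-GRAPH is deterministic and takes polynomial time.

\section{Performance of the Algorithms}

Fix a frame and an optimal solution of its program. To bound the best run constructed, choose the phase and mode uniformly, and draw all walks $A_j$ and $B_j$ from their distributions. Make all of these choices independently.

\begin{lemma}\label{lem:regular}
Fix a phase, a mode, and a round. Conditional on the value of any one walk, the round is regular with probability at least $1-\kappa$.
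\end{lemma}

\begin{proof}
Let $\Delta=\kappa^2Ns\delta$ and $\Lambda=(M+2)\ell$, so that $\Delta/\Lambda=\alpha N\ge2$. Consider the at most $2N^2$ sums of lengths of consecutive $A_j$, or of consecutive $B_j$, in the round. Fixing one walk raises the expectation of a sum by at most $\Lambda\le\Delta/2$. By Hoeffding's inequality, a sum exceeds its unconditional expectation by more than $\Delta$ with conditional probability at most
\[
\exp\bigl(-2(\Delta/2)^2/(N\Lambda^2)\bigr)=e^{-\alpha^2N/2}.
\]
By the choice of $N$, with probability at least $1-\kappa$ no sum does so. Assume that this is the case.

By \eqref{eq:sigma}, $(1+\theta)\beta\le(1-2\kappa)s\delta$, and (R2) follows from Lemma~\ref{lem:walk}(b). The route uses $(1+\theta)N$ walks and a return of length at most $\sum_{j=b}^{a-1}\dist(p_j,p_{j+1})$. If $\theta=0$, this sum is empty. Otherwise $c\ge1$, and the terms subtracted in Lemma~\ref{lem:walk}(b) for $A_b,\dots,A_{a-1}$ cancel it. The route thus has length at most $(1+\theta)N\beta+2\Delta\le sN\delta$, which is (R1).
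\end{proof}

Define the continuous function
\[
f(s)=\begin{cases}s/4&1\le s\le2,\\(s+2)/8&2\le s\le4,\\1-\frac14e^{2-s/2}&s\ge4.\end{cases}
\]
Checking the three cases in the definition of $(c,\theta)$ gives
\begin{equation}\label{eq:f}
f(2\sigma)=(1-\theta)\frac c2+\theta\Bigl(1-\frac14e^{2-2c}\Bigr).
\end{equation}

\begin{lemma}\label{lem:cover}
The random run services request $v$ with probability at least
$\bigl((1-\kappa)f(2\sigma)-6c\kappa\bigr)\mu$, where $\mu=\sum_jy_{vj}$.
\end{lemma}

\begin{proof}
Assume $\mu>0$, and consider only periods eligible for $v$. Call $A_j$ \emph{suitable} if $j$ is a deadline or inner period, and call $B_j$ suitable if $j$ is a release or inner period.

Suppose a suitable walk is used and visits $v$, its period is central, and its round is regular. Then $v$ is serviced. Indeed, for an inner period the entire round lies in the window. For a deadline period, Lemma~\ref{lem:timing} places $A_j$ within $[d_v-N\delta,d_v]$. For a release period, it places $B_j$ within $[r_v,r_v+N\delta]$.

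Let $q_j=\min\{1,cy_{vj}\}$. By Lemma~\ref{lem:walk}(c), we may use independent coins to declare each suitable walk a \emph{hit} with probability exactly $(1-\kappa)q_j$, and only when it visits $v$. By Observation~\ref{obs} and Lemma~\ref{lem:regular}, the expected number of hits in noncentral periods or irregular rounds is at most $\sum_j2q_j(2\kappa+\kappa)\le6c\kappa\mu$.

Given the phase and mode, let $P=\prod(1-q_j)$, with one factor for each suitable walk that is used. Hits have the same distribution as independent successes of probabilities $q_j$, each then kept with probability $1-\kappa$. Hence some used walk is a hit with probability at least $(1-\kappa)(1-P)$. It now suffices to prove
\begin{equation}\label{eq:goal}
\E P\le1-f(2\sigma)\mu.
\end{equation}

Split $\mu=\mu_r+\mu_d+\mu_i$ according to release, deadline, and inner periods. Writing $t_+=\max\{t,0\}$, put
\[
X=(1-c\mu_d)_+\,e^{-c\mu_i},\qquad Y=(1-c\mu_r)_+\,e^{-c\mu_i}.
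\]
There is at most one deadline period and at most one release period. The product of $1-q_j$ over all suitable $A_j$ is therefore at most $X$, and the product over all suitable $B_j$ is at most $Y$.

Suppose that factors $w_j\in(0,1]$ are each selected with probability $\theta$, with arbitrary dependence. The sum $S$ of $-\ln w_j$ over the selected factors lies in $[0,K]$, where $K=-\sum_j\ln w_j$, and has mean $\theta K$. By convexity, the product of the selected factors has expectation $\E e^{-S}\le1-\theta+\theta\prod_jw_j$. This extends to zero factors by continuity. By Observation~\ref{obs}, the expectation of $P$ is thus at most $X(1-\theta+\theta Y)$ in early mode, and at most $Y(1-\theta+\theta X)$ in late mode. Averaging,
\begin{equation}\label{eq:mix}
\E P\le(1-\theta)\frac{X+Y}2+\theta XY.
\end{equation}

The first term is present only if $\theta<1$, in which case $c\le1$. Put $\xi=c(\mu_r+\mu_d)$ and $\zeta=c\mu_i$, so that $\xi+\zeta=c\mu\le1$. Since
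$(1+\zeta)(1-(\xi+\zeta)/2)=1-\xi/2+\zeta(1-\xi-\zeta)/2\ge1-\xi/2$, we have
\[
\frac{X+Y}2=(1-\xi/2)e^{-\zeta}\le\frac{1-\xi/2}{1+\zeta}\le1-\frac{c\mu}2.
\]

For the second term, consider
\[
h(t)=(1-tc\mu_d/\mu)_+\,(1-tc\mu_r/\mu)_+\,e^{-2tc\mu_i/\mu}.
\]
This is a product of nonnegative, nonincreasing, convex functions, so it is convex. We have $h(0)=1$. Applying $(1-x)_+\le\frac12e^{1-2x}$ to the first two factors gives $h(1)\le\frac14e^{2-2c}$. Since $\mu\le1$,
\[
XY=h(\mu)\le1-\mu\Bigl(1-\frac14e^{2-2c}\Bigr).
\]
Substituting both bounds into \eqref{eq:mix} and using \eqref{eq:f} proves \eqref{eq:goal}.
\end{proof}

We can now combine the results for both classes of graphs.

\begin{theorem}\label{thm:main}
Fix rational $s>1$, $D\ge1$, and $\epsilon>0$. For the unrooted repairman problem on an undirected graph with window lengths between 1 and $D$, a deterministic polynomial-time algorithm finds a run at speedup $s$ with approximation ratio at most $1/f(s)+\epsilon$. On a tree, such an algorithm achieves ratio $4/(s+1)+\epsilon$ if $s\le2$ and ratio $1+\epsilon$ if $s>2$. These are the ratios of Table~\ref{table:ratios}.
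\end{theorem}

\begin{proof}
SWEEP-GRAPH earns at least the expected profit of the random run for the frame of Lemma~\ref{lem:lp}. By Lemmas~\ref{lem:block}, \ref{lem:lp}, and~\ref{lem:cover}, we obtain profit at least
\[
(1-2\kappa)^2\bigl((1-\kappa)f(2\sigma)-6c\kappa\bigr)\OPT.
\]
As $\kappa\to0$, the coefficient tends to $f(s)$.

For a tree, make the degree reduction of Sect.~\ref{sec:dp}, and let $s'=s/(1+\kappa)$ and $u=s'/(1+\kappa)$. Apply Lemma~\ref{lem:block} at speed $s'>1$, solving the block problems by Lemma~\ref{lem:dp}. If $s\le2$, then Lemma~\ref{lem:low} applies for small $\kappa$, and the profit is at least $(1-2\kappa)((u+1)/4-3\kappa)\OPT$. If $s>2$, then $u\ge2+8\kappa$ for small $\kappa$, and Lemma~\ref{lem:fold} gives profit at least $(1-2\kappa)(1-3\kappa)\OPT$. These coefficients tend to $(s+1)/4$ and to 1, respectively.

In each case, a sufficiently small constant $\kappa$ gives the stated ratio.
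\end{proof}

\section{Conclusion}

Much of the speed required by the earlier bounds goes to compensate for trimming each window to a single period. When the algorithm is free to choose where in its window a request is serviced, the ratios improve and no longer depend on the constant $D$. On a tree, any fixed speedup above 2 recovers all but an arbitrarily small fraction of the optimal profit.

We have not proved that any of these ratios is best possible for polynomial-time algorithms. In particular, the tree bound jumps from $4/3$ to 1 at $s=2$, and we do not know whether a ratio such as $2/s+\epsilon$ is achievable for $1<s\le2$. It would also be useful to reduce the running times, especially that of SWEEP-GRAPH, whose exponent grows at least exponentially in $1/\epsilon$.

\appendix

\section{The Limit of Trimming when $1\le s\le3$}\label{app}

The following example shows why, for $2<s<3$, the tree algorithm has to keep the exact ends of the windows.

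\begin{proposition}
Let $1\le s\le3$, $0<\tau<1/2$, and $\epsilon>0$. There is an instance on a line with unit windows such that, after $\tau$ is removed from both ends of every window, no run of speed $s$ earns more than $((s+1)/4+\epsilon)\OPT$. Here $\OPT$ refers to the original windows.
\end{proposition}

\begin{proof}
Let $L$ and $m$ be positive integers. At each multiple $x$ of $1/m$ in $[0,L]$, place two requests of unit profit, with windows $[x-1,x]$ and $[x,x+1]$. Being at $x$ at time $x$ services all of them, so $\OPT=2(mL+1)$.

Let $P(t)\in[0,L]$ be the position of a run of speed $s$. After trimming, every service occurs at a time $t\in(-1,L+1)$ with $\tau\le|P(t)-t|\le1$. Consider a maximal subinterval $(a,b)$ of $(-1,L+1)$ on which $P(t)\ne t$. The sign of $P(t)-t$ is constant there, so at most one request per location is serviced during it.

We claim that these locations lie in a range of length at most $(s+1)(b-a)/2$. If $a=-1$, they lie in $[0,b+1]$. If $b=L+1$, they lie in $[a-1,L]$. Both ranges have length $b-a$. Otherwise $P(a)=a$ and $P(b)=b$. Suppose $P(t)>t$ on $(a,b)$, and let $z$ be the largest position reached during $[a,b]$. The locations lie in $[a,z]$, and $(z-a)+(z-b)\le s(b-a)$ gives the claim. The case $P(t)<t$ is symmetric.

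Apart from the first and last, every subinterval containing a service has length at least $\tau/(s+1)$. There are thus $O(L/\tau)$ subintervals with a service. A range of length $y$ holds at most $my+1$ locations, so the profit is at most $m(s+1)(L+2)/2+O(L/\tau)$. Dividing by $\OPT$ and taking $L$ and $m$ large completes the proof.
\end{proof}

\end{document}
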